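# Teaching Without the Past: Minimax Alignment for Rank-One Linear Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasters such as TimeAlign are guided by a reconstruct branch that sees future windows but never the history. We ask how good the best such branch can be, over all architectures, and whether the forecaster should copy its output or align with its hidden code. We answer both questions with sharp constants for linear forecasters trained in two stages on $n$ independent Gaussian pairs, with a rank-one signal and isotropic noise of known level.

Let histories have dimension $p\to\infty$ and futures dimension $d$, with $p=O(d)$. Let the branch see $N$ futures, where $n\le N=o(n^2/d)$, and put $\Delta=n\sqrt{d/N}$. On the scale where least squares has risk $pd$, the minimax risk has order $\min(\Delta,pd)$ for output matching and $\min(\Delta,d\sqrt p)$ for latent alignment. Alignment can therefore win by a factor of order $\sqrt p$. For alignment, a linear autoencoder of explicit width is asymptotically minimax among all measurable branches. That width can grow like $\sqrt p$, although the signal has rank one.

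## 1 Introduction

A forecaster can be supervised by a model of its own targets. In TimeAlign (Hu et al., 2025), a reconstruct branch encodes the future, and the hidden states of a predict branch are pulled toward that code. Hu et al. support the design with a rank-one Gaussian model, in which regression on reconstructed targets improves on least squares. Three features of this picture call for a closer look.

❶ *The teacher is blind to the past.* The reconstruct branch receives only futures, and alignment gradients do not reach it. It has to infer what is predictable without seeing anything to predict from. Extra capacity cannot remove this restriction.

❷ *The theory and the architecture use the teacher differently.* The analysed estimator regresses on the teacher's output. The architecture aligns with the teacher's code and trains its head on the true targets.

❸ *The guarantee concerns one teacher and a strong signal.* It treats rank-one truncation when the signal-to-noise amplitude ratio is much larger than $\sqrt{n/d}$. It leaves open what other teachers can do, and what can be guaranteed at every signal strength.

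These observations lead to our question: ***what is the best teacher that never sees the past, and how should a forecaster use it?***

We study independent Gaussian samples with a rank-one signal and known noise level. The forecaster is linear, and under alignment its encoder is fitted before its head. The teacher is arbitrary. Our results are asymptotic, with $p\to\infty$ and $p=O(d)$.

① ***Exact Limits.*** For isotropic noise and $n\le N=o(n^2/d)$, we determine the minimax risks of output matching and latent alignment, including their constants. The lower bounds cover nonlinear, randomized and pretrained teachers of any width.

② ***Optimal Teachers.*** In the same regime, a spectral filter attains the first limit. A linear autoencoder of explicit width attains the second.

③ ***A Separation.*** Take the noise model of Hu et al., with unknown signal direction and $n\gg pd$. No teacher improves the leading worst-case risk of least squares by output matching. Alignment improves it by a factor of order $\sqrt p$, and this factor is optimal.

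## 2 Related Works

### 2.1 Learning from Encoded Targets

Regression on principal components of the targets appears in Tai and Lin (2012), and Chen and Lin (2012) give a variant that also uses the inputs. Tian et al. (2026) study the input-free estimator as low-rank pre-smoothing and derive its limit law in fixed dimension. Their analysis and that of Hu et al. are the closest to ours. Jarrett and van der Schaar (2020) give a stability analysis of target-embedding autoencoders, and Yang et al. (2026) forecast in the latent space of a frozen autoencoder. These works analyse particular teachers. We know of no earlier minimax result over all teachers.

Reduced-rank regression uses the inputs to select a subspace and has risk $O(p+d)$ at rank one (Bunea et al., 2011; Giraud, 2011). It is our benchmark for a method that sees the past.

### 2.2 Sketching and Spiked Matrices

With a random linear teacher, our alignment estimator is the randomized range finder of Halko et al. (2011), applied to the least-squares fit. Mineiro and Karampatziakis (2015) use this idea for label embeddings. Romanov (2023) analyses the randomized SVD under spiked noise at proportional sketch size. Epperly and Webber (2026) prove that rotation-invariant embeddings are minimax for approximating a given matrix by the randomized SVD. In our problem the goal is the noiseless signal, the width is optimized, and the sketch may depend arbitrarily on the futures.

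The spectral facts in Appendix B.1 are standard (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011). Optimal shrinkers for low-rank denoising discard the bulk of the spectrum (Gavish and Donoho, 2017; Donoho and Feldman, 2022). Our filter keeps it, because the later regression removes most of its noise. Our hard prior adapts the Gaussian approximation of spherical models (Kosterlitz et al., 1976).

## 3 Method

### 3.1 Problem Definition

Let $(x_i,y_i)$, $i\le N$, be independent pairs with

$$y_i=(w^\top x_i)\,v+z_i,\qquad x_i\sim\mathcal N(0,I_p),\quad z_i\sim\mathcal N(0,I_d),$$

where $z_i$ is independent of $x_i$. The vector $w\in\mathbb R^p$ and the unit vector $v\in\mathbb R^d$ are unknown. We observe all $N$ futures but only the first $n\le N$ histories. The case $N>n$ models pretraining on extra futures.

The matrices $X,Y,Z$ hold the first $n$ rows, and $\bar X,\bar Y,\bar Z$ hold all $N$. Thus $Y=XB+Z$ with $B=wv^\top$. We write $\|\cdot\|$ for the Euclidean or operator norm, $X^+$ for the pseudoinverse, and $\simeq$ when a ratio tends to one.

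### 3.2 Reconstruct Branch

A *teacher* is any measurable function of $\bar Y$ and an independent random seed that returns a matrix $T$ with $n$ rows. Our optimal teachers are built from

$$W=\frac{\bar Y^\top\bar Y-NI}{\sqrt{Nd}}.$$

Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, its unit eigenvectors are $\hat v_i$, and $V_k=(\hat v_1,\dots,\hat v_k)$.

### 3.3 Predict Branch

**Output matching.** Here $T$ has $d$ columns and $\hat B=X^+T$. For $N=n$, the choice $T=Y\hat v_1\hat v_1^\top$ gives the estimator $\mathcal M_2$ of Hu et al., up to transposition.

**Latent alignment.** Here $T$ has any width, which may depend on $\bar Y$. The encoder is $A=X^+T$. It minimizes both

$$\|XA-T\|_F^2\qquad\text{and}\qquad\|(XA)(XA)^\top-TT^\top\|_F^2,$$

which are squared-error analogues of local and global alignment. The head is then fitted to the true targets, giving $\hat B=A(XA)^+Y$.

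### 3.4 Optimization Objective

The risk is $n\,\mathbb E\|\hat B-B\|_F^2$, which is $n$ times the excess squared error on a fresh pair. Least squares has risk $npd/(n-p-1)$. Define $R_{\rm out}$ and $R_{\rm align}$ as

$$\inf_{\text{teachers}}\ \sup_{w,v}\ n\,\mathbb E\|\hat B-B\|_F^2$$

for the two predict branches.

## 4 Theoretical Analysis

Put

$$\Delta=n\sqrt{d/N},\qquad D=\sqrt{pd(p+d)},\qquad k_0=\sqrt{\frac{pd}{p+d}}.$$

Theorems 1 and 2 hold along every sequence with

$$p\to\infty,\qquad p=O(d),\qquad n\le N=o(n^2/d).\tag{H}$$

Condition (H) implies $\Delta/d\to\infty$ and $n/d\to\infty$.

Both answers involve one function. For $c_1,c_2>0$, let $\Phi(c_1,c_2)$ be the positive solution $R$ of

$$\frac R{c_1}+\sqrt{\frac R{c_2}}=1 .$$

It lies between $\frac{3-\sqrt5}{2}\min(c_1,c_2)$ and $\min(c_1,c_2)$. It is asymptotic to the minimum when $c_1/c_2$ tends to $0$ or $\infty$.

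### 4.1 The best teacher for output matching

**Theorem 1.** *In the model of Section 3, under (H),*

$$R_{\rm out}\simeq\Phi(\Delta,\,pd).$$

*Let $\kappa=\Delta/(pd)$. If $\kappa$ stays in a compact subset of $(0,\infty)$, this value is attained by*

$$T=Yf(W),\qquad f(x)=\frac{\kappa}{\kappa+(2-x)_+}.$$

*It is attained by $T=Y\hat v_1\hat v_1^\top$ if $\kappa\to0$, and by $T=Y$ if $\kappa\to\infty$.*

### 4.2 The best teacher for latent alignment

**Theorem 2.** *In the model of Section 3, under (H),*

$$R_{\rm align}\simeq\Phi(2D,\,\Delta).$$

*Let $q=D/\Delta$. If $q$ is bounded, this value is attained by the linear autoencoder code $T=YV_k$, where*

$$k=\lceil s_*k_0\rceil,\qquad s_*=\frac{(1-t_*)^2}{1+t_*},\qquad t_*=\sqrt{\frac q{q+2}}.$$

*If $q\to\infty$, it is attained with $k=1$. If $q\to0$, it is also attained by $T=YV$, where $V$ is an independent uniform orthonormal frame of width $\lceil k_0\rceil$.*

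The two theorems differ because of the head. Under output matching, any part of $v$ that the teacher drops is lost. Under alignment, the code only has to reveal the input direction $w$, since the head relearns $v$ from the targets. A random code of width $k$ has worst-case squared bias about $pd/k$ and variance about $k(p+d)$. These balance at $k_0$.

### 4.3 The separation in the original noise model

Hu et al. put no noise on the signal coordinate. The separation holds in that model too.

**Theorem 3.** *Replace the noise law in Section 3 by $\mathcal N(0,I_d-vv^\top)$. Suppose that $p\to\infty$, $p=O(d)$ and $n/(pd)\to\infty$. Then, for arbitrary $N\ge n$,*

$$R_{\rm out}\simeq pd,\qquad R_{\rm align}\simeq2\sqrt{pd(p+d)}.$$

Appendices A and B prepare the proofs. Appendices C and D prove the upper and lower bounds in Theorems 1 and 2, and Appendix E proves Theorem 3.

## 5 Comparison of the Two Paradigms

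For $p=d$ and $N=n$, Theorems 1 and 2 give the following leading terms.

| Sample size | Least squares | Best output matching | Best latent alignment |
|---|---|---|---|
| $d\ll n\ll d^2$ | $d^2$ | $\sqrt{nd}$ | $\sqrt{nd}$ |
| $d^2\ll n\ll d^3$ | $d^2$ | $\sqrt{nd}$ | $2\sqrt2\,d^{3/2}$ |
| $n=d^3$ | $d^2$ | $\frac{3-\sqrt5}2d^2$ | $2\sqrt2\,d^{3/2}$ |
| $n\gg d^3$ | $d^2$ | $d^2$ | $2\sqrt2\,d^{3/2}$ |

**How the teacher is used matters.** Once $n\gg d^2$, alignment with an untrained code of width about $\sqrt{d/2}$ has smaller worst-case risk than output matching with any trained network.

**Extra futures are a poor substitute for histories.** Under (H), both minimax risks are much larger than $d$, while reduced-rank regression has risk $O(d)$. So $o(n^2/d)$ futures cannot make up for hiding $n$ histories from the teacher.

## 6 Conclusion

In a rank-one Gaussian model, we determined the leading minimax risk of two ways to learn from a history-blind teacher. Aligning with a code and fitting the head to the targets can beat every reconstruction of those targets by a factor of order $\sqrt p$.

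The results are asymptotic and worst-case, and we report no experiments. They do not cover overlapping windows, higher rank or nonlinear forecasters. They also do not cover joint training in which the prediction loss updates the encoder, as in the full TimeAlign objective. They measure what the teacher's signal alone can give an encoder.

## A Geometry of the Predict Branch

By passing to subsequences, we assume that $\kappa$ and $q$ converge in $[0,\infty]$. Every value in Theorems 1–3 is much larger than $d$. Hence we may neglect $O(d)$ terms in a risk and $O(\sqrt d)$ terms in its square root.

Rotating the histories changes no risk, so take $w=\|w\|e_1$. Define

$$\xi=Xe_1,\quad u=\xi/\|\xi\|,\quad \theta=\|w\|\|\xi\|,\quad a=Y^\top u,\quad S_\perp=Y^\top Y-aa^\top .$$

Then $XB=\theta uv^\top$. Write the projection onto $\operatorname{col}(X)$ as $P=uu^\top+P'$.

Let $\mathcal F$ be generated by the parameters, the seed, $\bar Y$ and $\bar\xi=\bar Xe_1$. The last $p-1$ columns of $X$ are independent of $\mathcal F$. So, given $\mathcal F$, $P'$ is a uniform projection of rank $p-1$ in $u^\perp$. Set

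$$\pi=\frac{p-1}{n-1},\qquad \Lambda=\mathbb E\big[\|X(\hat B-B)\|_F^2\mid\mathcal F\big].$$

For output matching, $X\hat B=PT$, and therefore

$$\Lambda=\|T^\top u-\theta v\|^2+\pi\big(\|T\|_F^2-\|T^\top u\|^2\big).\tag{1}$$

For alignment, $X\hat B=\Pi Y$, where $\Pi$ projects onto $\operatorname{col}(PT)$. Therefore

$$\Lambda=\theta^2\,\mathbb E\big[\|(I-\Pi)u\|^2\mid\mathcal F\big]+\mathbb E\big[\|\Pi Z\|_F^2\mid\mathcal F\big].\tag{2}$$

We call the two terms in (2) the bias and the variance.

**Lemma 1.** *Let $\omega_-$ and $\omega_+$ be the smaller and larger of $n/\|\xi\|^2$ and $n(1+\|\xi\|^{-2})/(n-p-1)$. If $X\hat B$ is determined by $\mathcal F$ and $P'$, then*

$$\omega_-\Lambda\le n\,\mathbb E\big[\|\hat B-B\|_F^2\mid\mathcal F\big]\le\omega_+\Lambda .$$

*Proof.* Condition on $\mathcal F$ and $P'$, which fixes $E=X(\hat B-B)$. In an orthonormal basis of $\operatorname{col}(X)$ beginning with $u$,

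$$X=\begin{pmatrix}\|\xi\|&\gamma^\top\\0&G\end{pmatrix}.$$

Here $\gamma$ is standard Gaussian and independent of $G$. The matrix $G^\top G$ is Wishart with $n-1$ degrees of freedom, and the law of $G$ is invariant under left rotations. Thus $\mathbb E(GG^\top)^{-1}=I/(n-p-1)$. Inverting the triangular matrix gives

$$\mathbb E\|X^+E\|_F^2=\frac{\|E^\top u\|^2}{\|\xi\|^2}+\frac{1+\|\xi\|^{-2}}{n-p-1}\,\|P'E\|_F^2.\qquad\square$$

We use the following bound of Davidson and Szarek (2001). For a standard Gaussian $m\times l$ matrix with $m\ge l$, all singular values are within $\sqrt l+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$. Given $\bar\xi$, it yields $\mathbb E\|PZ\|^2=O(d)$, and $\|S_\perp\|/n\to1$ in every $L^m$.

This also verifies the benchmark in Section 5. The best rank-one approximation of $PY$ has squared Frobenius error at most $8\|PZ\|^2$, so its risk is $O(d)$ by Lemma 1.

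Write $\Pi_L$ for the projection onto a subspace $L$.

**Lemma 2.** *Let $p$ be large. Suppose that $L=\operatorname{col}(T)$ has dimension $1\le k\le p^{2/3}$ and that $u\notin L$. Put*

$$\ell=\|\Pi_Lu\|^2,\quad r=\frac{\ell}{1-\ell},\quad K=(I-uu^\top)L,\quad\Pi'=\Pi_{P'K},\quad\pi_k=\frac{k(1-\pi)}{n-1-k}.$$

*Then*

$$\Big(1+\frac{nr}{p-k-2}\Big)^{-1}\le\mathbb E\big[\|(I-\Pi)u\|^2\mid\mathcal F\big]\le\Big(1+\frac{nr}p\Big)^{-1}.\tag{3}$$

*Moreover, $\big|\|\Pi Z\|_F^2-\|\Pi'Y\|_F^2\big|\le\|PZ\|^2$ almost surely, and*

$$\mathbb E\big[\|\Pi'Y\|_F^2\mid\mathcal F\big]=(\pi-\pi_k)\|\Pi_KY\|_F^2+\pi_k\operatorname{tr}S_\perp .\tag{4}$$

*Proof.* Write $L=L_0\oplus\operatorname{span}(\sqrt\ell\,u+\sqrt{1-\ell}\,h)$, where $L_0\subset u^\perp$ and $h$ is a unit vector orthogonal to $u$ and $L_0$.

The orthogonal complement of $P'L_0$ in $\operatorname{col}(P')$ is $\operatorname{col}(P')\cap L_0^\perp$. By symmetry, it is a uniform $(p-k)$-dimensional subspace of the $(n-k)$-dimensional space $u^\perp\cap L_0^\perp$. The squared length $\beta$ of the projection of $h$ onto it has law $\mathrm{Beta}(\frac{p-k}2,\frac{n-p}2)$. Orthogonalizing the last generator of $PL$ against $P'L_0$ gives

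$$\|(I-\Pi)u\|^2=(1+r/\beta)^{-1}.$$

This is concave in $\beta$ and convex in $1/\beta$. Since $\mathbb E\beta\le p/n$ and $\mathbb E\beta^{-1}=(n-k-2)/(p-k-2)$, Jensen's inequality gives (3).

Both $PL$ and $P'K$ are hyperplanes in $\operatorname{span}(u)\oplus P'K\subset\operatorname{col}(X)$. Each captures the squared Frobenius norm of $Z$ on that space, less an amount in $[0,\|PZ\|^2]$. Since $\Pi'Z=\Pi'Y$, the comparison follows.

Finally, symmetry makes $\mathbb E[\Pi'\mid\mathcal F]$ a scalar on $K$ and a scalar on $u^\perp\cap K^\perp$. The first scalar is $\pi$, because $\Pi'x=P'x$ for $x\in K$. The trace is $k$, so the second is $\pi_k$. This proves (4). $\square$

## B Spectrum of the Futures

### B.1 Global overlaps

Put

$$\bar u=\bar\xi/\|\bar\xi\|,\quad\bar a=\bar Y^\top\bar u,\quad e=\bar a/\|\bar a\|,\quad\tau=\|\bar a\|^2/\sqrt{Nd}.$$

Then $S:=\bar Y^\top\bar Y=S_0+\bar a\bar a^\top$, where $S_0$ is Wishart with $N-1$ degrees of freedom and independent of $(\bar\xi,\bar a)$. Accordingly, $W=W_0+\tau ee^\top$.

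Let $\nu=\sum_i(\hat v_i^\top e)^2\delta_{\lambda_i}$. Given $(\bar\xi,\bar a)$, the joint law of the eigenvalues and these weights depends only on $\tau$. We write $\mathbb E_\tau$ for this conditional expectation.

Let $\rho$ be the semicircle law on $[-2,2]$, and let $g(z)=\int(z-x)^{-1}\rho(dx)$. Then $g(t+1/t)=t$ for $0<t\le1$, and consequently

$$\Phi(c_1,c_2)=c_1\,g(2+c_1/c_2).$$

When $d\to\infty$ and $d/N\to0$, the empirical spectral law of $W_0$ tends to $\rho$ in probability (Bai and Yin, 1988). By interlacing, the same holds for $W$, uniformly in $\tau$. The Davidson–Szarek bound gives $\|W_0\|\le2+o_P(1)$ and $\mathbb E\|W_0\|^2=O(1)$.

**Lemma 3.** *If $\tau\to\tau_0<\infty$, then $\nu$ converges weakly in probability to*

$$\nu_{\tau_0}(dx)=\frac{\rho(dx)}{1+\tau_0^2-\tau_0x}+\mathbf 1_{\{\tau_0>1\}}(1-\tau_0^{-2})\,\delta_{\tau_0+1/\tau_0}(dx).$$

*If $\tau_0\le1$, then also $\|W\|\le2+o_P(1)$. For every $\tau>0$, both $\nu((-\infty,\tau/2])$ and $1-(\hat v_1^\top e)^2$ are at most $4\|W_0\|^2/\tau^2$.*

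*Proof.* By rotation invariance, $m(z)=e^\top(z-W_0)^{-1}e$ tends to $g(z)$ in probability off $[-2,2]$. By Sherman–Morrison, $\nu$ has transform $m/(1-\tau m)$. Stieltjes inversion of $g/(1-\tau_0g)$ gives $\nu_{\tau_0}$.

An eigenvalue $x\ge2+\varepsilon>\|W_0\|$ would satisfy $1=\tau m(x)\le\tau m(2+\varepsilon)$. For $\tau_0\le1$, the right side has a limit below one. Since $W\succeq W_0$, the norm bound follows.

Finally, $\int(x-\tau)^2d\nu=\|W_0e\|^2$, so Markov's inequality bounds $\nu((-\infty,\tau/2])$. If $\|W_0\|\le\tau/2$, then $\lambda_2\le\tau/2$, which gives the eigenvector bound. Otherwise that bound is trivial. $\square$

### B.2 Overlaps at the edge

Theorem 2 uses a vanishing fraction of the eigenvectors, which weak convergence does not resolve. A monotonicity argument supplies the bound we need.

**Lemma 4.** *Let $k\to\infty$ with $k=o(d)$, and put $\Omega=(d/k)\|V_k^\top e\|^2$. Then $\sup_\tau\mathbb E_\tau\Omega^{-2}\le1+o(1)$. If $\tau\to\tau_0\in[0,\infty]$, then*

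$$\Omega^{-1}\le(1-\tau_0)_+^2+o_P(1).$$

*Proof.* Fix $\tau$. By rotation invariance we may take $e$ uniform and independent of $S_0$. By the Wishart density and the determinant lemma, the density of $e$ given $S$ is proportional to

$$\big(1-\|\bar a\|^2e^\top S^{-1}e\big)_+^{(N-d-2)/2}.$$

Let $m>k$ be an index determined by $S$, and put $\beta=\|V_k^\top e\|^2/\|V_m^\top e\|^2$. Express $e$ in the eigenbasis. Under the uniform law, $\beta$ is $\mathrm{Beta}(\frac k2,\frac{m-k}2)$. It is independent of the directions of the blocks $1,\dots,k$ and $k+1,\dots,m$, and of the remaining coordinates.

With those quantities fixed, $e^\top S^{-1}e$ is nonincreasing in $\beta$, so the displayed density is nondecreasing in $\beta$. Hence, given $S$, the variable $\beta$ stochastically dominates that Beta law. Taking $m=d$ gives

$$\mathbb E_\tau\Omega^{-2}\le\frac{k^2}{d^2}\,\frac{(d-2)(d-4)}{(k-2)(k-4)}=1+o(1).$$

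Next let $m$ count the eigenvalues in $J=(2-\varepsilon,\infty)$. Then $m/d\to\rho(J)>0$ in probability, and $\beta\ge(1-o_P(1))k/m$. Thus

$$\Omega\ge(1-o_P(1))\,\nu(J)/\rho(J).$$

For $\tau_0\le1$, the formula in Lemma 3 gives $\nu_{\tau_0}(J)\ge\rho(J)/((1-\tau_0)^2+\varepsilon)$. For $1<\tau_0<\infty$, the density of $\nu_{\tau_0}$ outside $J$ is at most that of $\nu_1$, so $\nu_{\tau_0}(J)\ge\nu_1(J)\ge\rho(J)/\varepsilon$. For $\tau_0=\infty$, we have $\nu(J)\to1\ge\nu_1(J)$. Let $\varepsilon\to0$. $\square$

## C Upper Bounds

Put $\alpha=\|\xi\|/\|\bar\xi\|$ and $\chi=\max(1,\alpha^2N/n)$. Both $\chi$ and $\omega_+$ tend to one in $L^2$. By Lemma 1, a risk bound $(1+o(1))R$ follows from

$$\mathbb E[\Lambda\mid\bar\xi]\le(1+o(1))\,\chi R,$$

uniformly in $w,v,\bar\xi$. All expectations in this appendix are conditional on $\bar\xi$. We have

$$a=\theta v+Z^\top u,\qquad\alpha\bar a=\theta v+\alpha\bar Z^\top\bar u,\qquad\|\alpha\bar a\|^2\le\chi\tau\Delta.\tag{5}$$

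In particular, $\theta v$, $a$ and $\alpha\bar a$ differ by vectors of mean square $O(d)$. To bound a supremum over $\tau$, it suffices to treat sequences $\tau\to\tau_0\in[0,\infty]$.

### C.1 Output matching

Let $T=YF$, where $F$ is $f(W)$ or $\hat v_1\hat v_1^\top$. Since $0\preceq F\preceq I$, equations (1) and (5) give

$$\mathbb E\Lambda\le\Big(\sqrt{\chi\Delta H}+O(\sqrt d)\Big)^2+\pi\,\mathbb E\big[\|S_\perp\|\operatorname{tr}F^2\big],\qquad H=\sup_\tau\,\tau\,\mathbb E_\tau\|(I-F)e\|^2.$$

Sequences with $\tau\to\infty$ contribute $o(1)$ to $H$, by the last part of Lemma 3.

First take $F=f(W)$, with $\kappa$ tending to a positive finite limit. The function $1-f$ vanishes above $2$, and on $[-2,2)$ we have

$$\frac{\tau_0}{1+\tau_0^2-\tau_0x}\le\frac1{2-x}.$$

Lemma 3 therefore gives $H\le\int(1-f)^2(2-x)^{-1}d\rho+o(1)$. The trace term is $(1+o(1))\,pd\int f^2d\rho$. The risk is thus at most $1+o(1)$ times

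$$\Delta\int\Big[\frac{(1-f)^2}{2-x}+\frac{f^2}\kappa\Big]d\rho=\Delta\int\frac{d\rho}{\kappa+2-x}=\Phi(\Delta,pd).$$

Now take $F=\hat v_1\hat v_1^\top$. Sequences with $\tau_0\le1$ contribute at most $1+o(1)$ to $H$. For $1<\tau_0<\infty$, the atom in Lemma 3 belongs to $\hat v_1$, because $\lambda_2\le\|W_0\|$. The contribution then tends to $1/\tau_0$. The trace term is $O(p)$. So this teacher has risk at most $(1+o(1))\Delta$ throughout (H), which settles the case $\kappa\to0$.

If $\kappa\to\infty$, least squares already has risk $\simeq pd\simeq\Phi(\Delta,pd)$.

### C.2 Latent alignment

**The case $q\to\infty$.** Take $T=Y\hat v_1$. The columns of $PY\hat v_1\hat v_1^\top$ lie in the range of $\Pi$, so

$$\|(I-\Pi)XB\|_F^2\le\|PY\hat v_1\hat v_1^\top-XB\|_F^2.$$

Also $\|\Pi Z\|_F^2\le\|PZ\|^2$. By C.1, the risk is at most $(1+o(1))\Delta\simeq\Phi(2D,\Delta)$.

**Linear codes.** Let $T=YV$, where $V$ has $k=O(\sqrt p)$ orthonormal columns. In Lemma 2,

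$$r=\max_{c\ne0}\frac{(a^\top Vc)^2}{c^\top V^\top S_\perp Vc}\ge\frac{\|V^\top a\|^2}{\|S_\perp\|},\qquad\|\Pi_KY\|_F^2\le k\|S_\perp\|.$$

With $\sigma=\max(1,\|S_\perp\|/n)$, that lemma gives

$$\text{bias}\le\frac{\sigma\theta^2}{1+\|V^\top a\|^2/p},\qquad\mathbb E[\text{variance}]\le(1+o(1))\,k(p+d)+O(d).\tag{6}$$

Note that $k_0(p+d)=pd/k_0=D$.

**The random code.** Let $V$ be independent and uniform, with $k=\lceil k_0\rceil$. By (5), replacing $\theta$ by $\|a\|$ in (6) costs $O(\sqrt d)$ in root mean square. The resulting bound is at most $\sigma p/\beta$, where $\beta=\|V^\top a\|^2/\|a\|^2$. This variable is $\mathrm{Beta}(\frac k2,\frac{d-k}2)$ and independent of the data, and

$$p\,\mathbb E\beta^{-1}=p\,\frac{d-2}{k-2}\simeq D.$$

Adding the variance shows that the risk is at most $(2+o(1))D$. This is the required value when $q\to0$.

**The autoencoder code.** Let $q$ be bounded, $V=V_k$ and $k=\lceil s_*k_0\rceil$. Then $k\to\infty$ and $k=o(p)$.

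We first replace $a$ by $\alpha\bar a$. Their difference is $\bar Z^\top u'$, where $u'=(u,0)-\alpha\bar u$ is orthogonal to $\bar u$ and has norm at most one. Given $(\bar a,S_0)$, we have $(I-\bar u\bar u^\top)\bar Z=US_0^{1/2}$ for a uniform frame $U$ in $\bar u^\perp$. Thus $\|V_k^\top\bar Z^\top u'\|^2$ is bounded by $\|S_0\|$ times a $\mathrm{Beta}(\frac k2,\frac{N-1-k}2)$ variable.

It follows that $\delta=\|V_k^\top(a-\alpha\bar a)\|/\sqrt p$ tends to zero in every $L^m$, uniformly. The triangle inequality gives

$$1+\|V_k^\top\alpha\bar a\|^2/p\le(1+\delta)^2\big(1+\|V_k^\top a\|^2/p\big).$$

Combining this with (5) and (6),

$$\sqrt{\text{bias}}\le(1+\delta)\sqrt{\sigma\chi D\,\Gamma}+\sqrt\sigma\,\|\bar Z^\top\bar u\|,\qquad\Gamma=\Big(\frac q\tau+s_*\Omega\Big)^{-1}.$$

By Lemma 4, $\Gamma$ is bounded in $L^2$, uniformly in $\tau$. By Cauchy–Schwarz, the factor $\sigma(1+\delta)^2$ changes its mean by $o(1)$. We claim that

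$$\sup_\tau\mathbb E_\tau\Gamma\le1-t_*+o(1).\tag{7}$$

By uniform integrability, a bound in probability suffices. If $q\to0$, then $t_*\to0$ and $s_*\to1$, and (7) follows from $\Gamma\le1/(s_*\Omega)$.

Suppose that $q$ has a positive limit. If $\tau_0=0$ or $\tau_0\ge1$, then $\Gamma\to0$ in probability. If $0<\tau_0<1$, Lemma 4 gives $\Gamma\le1/h(\tau_0)+o_P(1)$, where

$$h(t)=\frac qt+\frac{s_*}{(1-t)^2}.$$

This function is convex on $(0,1)$. Substituting $q=2t_*^2/(1-t_*^2)$ gives $h'(t_*)=0$ and $h(t_*)=1/(1-t_*)$. This proves (7).

Adding the variance, the risk is at most $1+o(1)$ times

$$D(1-t_*+s_*)=2D\,\frac{1-t_*}{1+t_*}=\Phi(2D,\Delta).\tag{8}$$

For the last equality, call the middle expression $R$. Then $R/(2D)=(1-t_*)/(1+t_*)$ and $\sqrt{R/\Delta}=2t_*/(1+t_*)$, and these sum to one.

## D Lower Bounds

We bound the Bayes risk under one family of priors. We condition on the teacher's seed throughout, and all error terms are uniform over teachers.

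### D.1 A prior with a nearly Gaussian posterior

Fix $t\in(0,1)$ and put $\zeta=t+1/t$. Draw $b\in\mathbb R^d$ with density proportional to

$$(1-\|b\|^2)^{-N/2}\exp\!\Big(-\tfrac12\big(N+\zeta\sqrt{Nd}\big)\|b\|^2\Big)\,\mathbf 1\big\{\|b\|^2\le\sqrt{d/N}\big\}.$$

Set

$$v=\frac b{\|b\|},\qquad w=\frac{\|b\|\,e_1}{\sqrt{1-\|b\|^2}},\qquad\eta=\frac{\xi}{\sqrt{1-\|b\|^2}}.$$

Then $XB=\eta b^\top$, $u=\eta/\|\eta\|$ and $\theta v=\|\eta\|b$.

Given $b$, each future has covariance $(I-bb^\top)^{-1}$. The likelihood is therefore proportional to $(1-\|b\|^2)^{N/2}\exp(b^\top Sb/2)$. Whenever $\|W\|<\zeta$, the posterior of $b$ is $\mathcal N(0,C)$ conditioned on the ball $\|b\|^2\le\sqrt{d/N}$, where

$$nC=\frac\Delta d\,(\zeta-W)^{-1}.\tag{9}$$

Given $b$, the variable $\eta_i-b^\top y_i$ has variance one and is uncorrelated with $y_i$. Hence $\eta=Yb+\gamma$, with $\gamma\sim\mathcal N(0,I_n)$ independent of $(b,\bar Y)$.

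Under this prior, $\tau\le1+o_P(1)$ and $\theta^2=o_P(n)$. By Appendix B.1 and the Davidson–Szarek bound, there is a set of $\bar Y$ with probability tending to one on which the following hold uniformly:

- $\|W\|\le2+o(1)$;
- the empirical spectral law of $W$ tends to $\rho$;
- $\|Y^\top Y/n-I\|=o(1)$.

Fix such a $\bar Y$. This fixes $T$. Let $Q$ be the law of $(b,\eta)$ when $b\sim\mathcal N(0,C)$ is not truncated. We have $\operatorname{tr}C\simeq t\sqrt{d/N}$ and $\operatorname{tr}C^2=O((\operatorname{tr}C)^2/d)$, so $\|b\|^2$ concentrates strictly inside the ball. On the ball, $\|Yb\|^2=O(\sqrt{nd})$.

Consequently there is an event $\mathcal A$ inside the ball, with $Q(\mathcal A)\to1$, on which

$$\|b\|\le1,\qquad\|\eta\|^2=n+O(\sqrt{nd}),\qquad\|\xi\|^2\simeq n,\qquad\theta^2\simeq\theta_0^2\le n,\tag{10}$$

with $\theta_0^2=t\Delta$. On $\mathcal A$, the posterior dominates $Q$ and $\omega_-\simeq1$. By Lemma 1, it remains to bound $\mathbb E_Q[\Lambda\mathbf 1_{\mathcal A}]$ from below.

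### D.2 Output matching

Inserting $\|T^\top u\|^2\le2\|T^\top u-\theta v\|^2+2\theta^2$ into (1) gives

$$\Lambda\ge(1-2\pi)\|T^\top u-\theta v\|^2+\pi\|T\|_F^2-2\pi\theta^2.$$

On $\mathcal A$, we have $\pi\theta^2=O(d)$ and

$$\|T^\top u-\theta v\|\ge\frac{\|T^\top\eta-nb\|}{\|\eta\|}-O(\sqrt d).$$

Under $Q$, the vector $G=T^\top\eta-nb$ is centered Gaussian, so $\mathbb E\|G\|^4\le3(\mathbb E\|G\|^2)^2$. By Cauchy–Schwarz, restricting to $\mathcal A$ removes at most a fraction $\sqrt{3Q(\mathcal A^c)}$ of its second moment, whatever $T$ is. Thus, for every fixed $\varepsilon\in(0,1)$,

$$\mathbb E_Q[\Lambda\mathbf 1_{\mathcal A}]\ge(1-\varepsilon-o(1))\,\mathcal J(T)-O(d/\varepsilon),$$

where

$$\begin{aligned}n\mathcal J(T)&=\mathbb E_Q\|T^\top\eta-nb\|^2+(p-1)\|T\|_F^2\\&=\operatorname{tr}\big[T^\top(YCY^\top+pI)T\big]-2n\operatorname{tr}\big[T^\top YC\big]+n^2\operatorname{tr}C.\end{aligned}$$

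Completing the square and applying the Woodbury identity gives

$$\min_T\mathcal J(T)=n\operatorname{tr}\big(C^{-1}+Y^\top Y/p\big)^{-1}.\tag{11}$$

By (9) and the properties of $\bar Y$, this is asymptotic to

$$\frac\Delta d\operatorname{tr}(\zeta+\kappa-W)^{-1}\simeq\Delta\,g(\zeta+\kappa).$$

As $t\uparrow1$, the ratio $g(\zeta+\kappa)/g(2+\kappa)$ tends to one uniformly in $\kappa\ge0$. Letting $\varepsilon\to0$ and $t\uparrow1$ yields $R_{\rm out}\ge(1-o(1))\Phi(\Delta,pd)$. Together with C.1, this proves Theorem 1. $\square$

### D.3 Latent alignment

Let $\Lambda^+=\Lambda+\mathbb E[\|PZ\|^2\mid\mathcal F]$. The added term has mean $O(d)$ under the true joint law, so it suffices to bound $\mathbb E_Q[\Lambda^+\mathbf 1_{\mathcal A}]$. Put

$$L=\operatorname{col}(T),\qquad k=\dim L,\qquad j=\|\Pi_LY\|_F^2/n\le(1+o(1))k.$$

First suppose that $1\le k\le p^{2/3}$. Then $u\notin L$ almost surely, and Lemma 2 applies.

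**Variance.** We have $\pi-\pi_k\simeq p/n$, $\pi_k\simeq k/n$ and $\operatorname{tr}S_\perp\simeq nd$. Since $L\subset K\oplus\operatorname{span}(u)$,

$$\|\Pi_KY\|_F^2\ge nj-\|a\|^2\ge nj-2n.$$

So the quantity in (4) is at least

$$(1-o(1))(pj+dk)-O(d)\ge(1-o(1))\,j(p+d)-O(d).\tag{12}$$

**Bias.** Put $c=n/(p-k-2)\simeq n/p$. The left side of (3) satisfies

$$\frac1{1+cr}\ge\frac{1-\ell}{1+c\ell}\ge\frac1{1+c\ell}-\frac1c,$$

and $\theta^2/c=O(d)$ on $\mathcal A$. Also $\mathbb E_Q\|\Pi_L\eta\|^2\le k+n\|C\|j$. Hence

$$c\,\mathbb E_Q[\ell\mid\mathcal A]\le(1+o(1))\,\frac{k+n\|C\|j}p .$$

Apply Jensen's inequality, use $k/p\to0$, and add (12). This gives

$$\mathbb E_Q[\Lambda^+\mathbf 1_{\mathcal A}]\ge(1-o(1))\Big[\frac{\theta_0^2}{1+n\|C\|j/p}+j(p+d)\Big]-O(d).\tag{13}$$

**Other widths.** If $k=0$, then $\Lambda=\theta^2$ and (13) holds with $j=0$. If $k>p^{2/3}$, replace $L$ by a subspace of dimension $\lfloor p^{2/3}\rfloor$, which can only decrease $\|\Pi Z\|_F^2$. The left side of (12) then gives $\Lambda^+\ge(1-o(1))p^{2/3}d\gg D$. This exceeds the claimed bound.

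**Optimization.** By (9), $n\|C\|\le(1+o(1))\,t\Delta/(d(1-t)^2)$. With $s=j/k_0$, the bracket in (13) is therefore at least $(1-o(1))D\psi$, where

$$\psi=\Big(\frac qt+\frac s{(1-t)^2}\Big)^{-1}+s\ \ge\ 2(1-t)-\frac{q(1-t)^2}t.\tag{14}$$

The inequality is AM–GM and holds for all $s\ge0$. There are three cases.

- If $q$ has a positive finite limit, choose $t=\lim t_*$. The right side of (14) tends to $2(1-t)/(1+t)$, which matches (8).
- If $q\to0$, the right side tends to $2(1-t)$. Letting $t\downarrow0$ gives the bound $(2-o(1))D$.
- If $q\to\infty$, note that $D\psi=\Delta q\psi$. If $qs\ge1$, then $q\psi\ge1$. Otherwise $q\psi\ge(1/t+q^{-2}(1-t)^{-2})^{-1}\to t$. Letting $t\uparrow1$ gives the bound $(1-o(1))\Delta$.

In each case $R_{\rm align}\ge(1-o(1))\Phi(2D,\Delta)$. Together with C.2, this proves Theorem 2. $\square$

## E Proof of Theorem 3

Equations (1) and (2) and Lemmas 1 and 2 do not use the noise covariance. The new noise matrix is a standard Gaussian matrix multiplied by $I-vv^\top$. The upper bounds on $\|PZ\|$, $\|Z^\top u\|$ and $\|S_\perp\|$ therefore still hold.

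**Upper bounds.** Least squares gives $R_{\rm out}\le(1+o(1))pd$. The random-code argument in C.2 uses only the bounds just listed and does not involve $N$. It gives $R_{\rm align}\le(2+o(1))D$. In the exceptional case $a=0$, we have $\theta=0$ and there is no bias.

**Lower bounds.** Take $w=e_1$ and $v$ uniform on the sphere. Every future then has law $\mathcal N(0,I_d)$ whatever $v$ is, so $\bar Y$ is independent of $v$. Also $\xi=Yv$.

Put $b=v$ and $\eta=Yb$, and let $Q$ be their exact law given $\bar Y$. Then $C:=\mathbb E_Q\,bb^\top=I/d$. With probability tending to one, $\|Y^\top Y-nI\|\le3\sqrt{nd}$. For such $\bar Y$, condition (10) holds with $\theta_0^2=n$ and $\mathcal A$ the whole space.

In D.2, Gaussianity was used only to restrict to $\mathcal A$, which is now unnecessary. The term $\gamma$ is absent, so (11) holds with $p-1$ in place of $p$. Since $n\gg pd$,

$$R_{\rm out}\ge(1-o(1))\,\frac{nd}{d+n/(p-1)}\simeq pd.$$

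In D.3, the vector $\eta$ spans a line with a continuous distribution in the $d$-dimensional space $\operatorname{col}(Y)$. Thus $u\notin L$ almost surely when $k\le p^{2/3}<d$, and (13) holds. Larger widths are handled as before. With $s=j/k_0$, the bracket in (13) equals

$$D\Big[\Big(\frac Dn+s\Big)^{-1}+s\Big]\ge D\Big(2-\frac Dn\Big).$$

Since $D/n\to0$, we obtain $R_{\rm align}\ge(2-o(1))D$. $\square$
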